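# Semiparametric Mixtures of Regressions on an Unknown Response Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a finite mixture of linear regressions that holds only after an unknown increasing transformation of the response and whose continuous error distributions are also unknown. Suppose the slope vectors are distinct and not all zero. We prove that the transformation, the number of components and all component parameters are identifiable, up to labels, origin and unit, in each of two cases. In the first, the support of the predictors contains an open set and no error distribution function is locally an exponential polynomial. In the second, the predictors have full support. The first case covers all real-analytic error laws, and an example shows that its restriction on the errors cannot be dropped.

Suppose also that the components share one error law, no slope vector is zero, and the predictors have a smooth positive density on the relevant set. A rank-based procedure with no bandwidth then selects the number of components consistently. It estimates the Euclidean parameters, and the transformation on compact sets, at rate $n^{-1/2}$. In the first case, a variant fitted over a sufficiently wide range is asymptotically normal if the transformation is locally Lipschitz.

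## 1 Introduction

A mixture of regressions is used to argue that a population consists of unobserved classes that respond differently to the same predictors. This conclusion is convincing only if the classes are not produced by the modeling assumptions. Hunter and Young (2012) removed one suspect assumption, normality, by showing that non-parallel regression hyperplanes are identifiable whatever the error density. Another assumption remains: the response must have been recorded on the scale on which effects and errors are additive. Whether two trends are parallel depends on that scale.

We therefore consider the model

$$
H(Y)=\begin{cases}X^\top\beta_1+\epsilon_1&\text{with probability }\lambda_1\\ \qquad\vdots\\ X^\top\beta_m+\epsilon_m&\text{with probability }\lambda_m,\end{cases}\tag{1}
$$

in which the increasing function $H$, the number $m$ and the laws of the $\epsilon_j$ are all unknown. Only the ordering of the responses is taken to be meaningful.

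The tone perception experiment of Cohen (1980) illustrates the issue. A musician's answer can be recorded as a frequency ratio, as its logarithm, or on some perceptual scale, and a finding of two modes of hearing should not depend on the choice. The choice can certainly mislead the eye. If $\log Y=X+\epsilon$ with a bimodal error, a plot of $Y$ against $X$ shows two diverging bands, although every unit has the same slope. Related concerns are long established for mixtures (Maclean et al., 1976) and for interactions (Loftus, 1978).

This article shows that, under the conditions of Section 3, no change of scale can create or remove a class in an exact representation of the form (1). Section 2 relates the model to earlier work. Sections 4 and 5 give conditions under which its Euclidean parameters can be estimated at the parametric rate, and Section 6 contains two examples. The theorems are proved in the Appendix.

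## 2 Three related models

Let $X$ take values in $\mathbb R^p$, with no constant coordinate, and let $Y$ take values in an open interval $\mathcal Y$. The class label and the errors are independent of $X$, so that (1) means

$$
P(Y\le y\mid X=x)=\sum_{j=1}^m\lambda_jF_j\big(H(y)-x^\top\beta_j\big).\tag{2}
$$

Throughout, $H:\mathcal Y\to\mathbb R$ is a continuous increasing bijection and the $F_j$ are continuous distribution functions. The $\lambda_j$ are positive and sum to one, and the $\beta_j$ are distinct. Intercepts are absorbed in the $F_j$. In the *common-error* version,

$$
F_j=F(\cdot-\alpha_j),\qquad 1\le j\le m.\tag{3}
$$

The first two of the following cases have been studied extensively. The third is our subject.

1. **Several classes on a known scale.** When $H$ is the identity, (3) is the model of Hunter and Young (2012). Ma et al. (2021) prove identifiability with component-specific error densities. For errors that agree up to scale, they also prove asymptotic normality of kernel EM estimators under regularity conditions. Kitamura and Laage (2018) and Aragam and Yang (2023) allow nonparametric regression functions. All these results use the fact that changing $x$ translates each component along a known axis.

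2. **One class on an unknown scale.** When $m=1$, (2) is the linear transformation model, whose identifiability was studied by Ridder (1990). Han (1987) and Sherman (1993) developed rank estimation of the slope. Horowitz (1996) obtained root-$n$ estimators of $H$ and $F$, and Chen (2002) gave a rank estimator of $H$. Chiappori et al. (2015) allow a nonparametric regression function, and Kloodt (2020) allows heteroscedasticity. A basic device in this literature is that the error density cancels from the ratio of the $y$- and $x$-derivatives of (2).

3. **Several classes on an unknown scale.** Both devices now fail. The characteristic function of $Y$ does not factor, and the error densities do not cancel. Rank correlation is also of little help, since slopes can have opposite signs. Mixtures of proportional hazards models (Rosen and Tanner, 1999) leave the scale free but fix the error law. We know of no earlier identifiability theorem or convergence rate for (2) with $m\ge2$ when both $H$ and the errors are unspecified.

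## 3 Unknown scales and identifiability

An *exponential polynomial* is a finite sum of terms $ct^ke^{\zeta t}$ with $c,\zeta\in\mathbb C$. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients. No distribution function is an exponential polynomial on all of $\mathbb R$, because its characteristic function would then vanish outside a finite set.

We assume one of two conditions.

**(C1)** The support of $X$ contains a nonempty open box $O$, and no $F_j$ agrees with an exponential polynomial on a nonempty open interval.

**(C2)** The support of $X$ is $\mathbb R^p$. In this case we put $O=\mathbb R^p$.

Condition (C2) asks nothing of the errors beyond continuity. Under (C1) the box may be arbitrarily small. By analytic continuation, every real-analytic distribution function is allowed in (C1), including the normal, $t$, logistic and extreme value laws and their finite mixtures.

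To see why these conditions should suffice, take $p=1$ and put $z=H(y)$. Each term of (2) is constant along a family of parallel lines in the $(x,z)$ plane. A rival representation on the scale $\chi(z)$ has terms that are constant along the curves $\chi(z)-\gamma_kx=\text{constant}$. If $\chi$ is smooth and nonlinear, there is a height $z$ at which all the non-horizontal families point in different directions.

At such a height, equality of the two sums forces their terms to solve a system of linear differential equations in $x$. The coefficients depend on $z$ alone, so the solutions are exponential polynomials. Either condition rules this out. The proof in Appendix A makes this argument without assuming any smoothness.

**Theorem 1** *Suppose that (2) holds, that some $\beta_j$ is nonzero, and that (C1) or (C2) is satisfied. Let $(\tilde m,\tilde\lambda_k,\tilde\beta_k,\tilde F_k,\tilde H)$ be any other representation (2) of the same distribution; it need not satisfy (C1). Then $\tilde m=m$, and there are $c>0$ and $d\in\mathbb R$ such that, after relabeling,*

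$$
\tilde H=cH+d,\qquad\tilde\beta_j=c\beta_j,\qquad\tilde\lambda_j=\lambda_j,\qquad\tilde F_j(ct+d)=F_j(t).
$$

The origin and unit of $H$ can never be identified. In the common-error model we fix a point $y_0\in\mathcal Y$ and impose

$$
H(y_0)=0,\qquad\sum_j|\beta_j|^2=1,\qquad\sum_j\alpha_j=0.\tag{4}
$$

**Corollary 1** *Under the assumptions of Theorem 1 together with (3) and (4), the parameters $m,\lambda,\alpha,\beta,F$ and $H$ are identifiable up to relabeling.*

Indeed, (4) gives $c=1$ and $d=0$. No distribution is a nontrivial translate of itself, so $\tilde\alpha_j-\alpha_j$ does not depend on $j$, and it is zero by (4).

**Remark:** Only one predictor needs to act linearly. Suppose that, given further covariates $W=w$, the assumptions of Theorem 1 hold for each $w$ with the same $H$. Then $m,\lambda_j,\beta_j$ and $F_j$ may depend on $w$ arbitrarily. They are identified at each $w$, up to labels and a single pair $(c,d)$. Varying proportions, nonparametric regression functions and heteroscedastic errors are thus all permitted in $W$.

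## 4 A rank-based minimum distance estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the common-error model. We make the following assumption.

**(E)** Equations (2)–(4) and one of (C1), (C2) hold. Every $\beta_j$ is nonzero. On $O$, the law $P_X$ of $X$ has a positive, infinitely differentiable density $q$.

Write $\theta=(\lambda,\alpha,\beta)$ and $\vartheta=(\theta,F,H)$, and let $u_\vartheta(y,x)$ be the right side of (2). Let $\mathcal M_k$ be the set of all $k$-component parameters with nonzero slopes that satisfy (3) and (4). No compactness restriction or smoothness bound is imposed on it. The estimator is built in three steps.

- **The distance.** Define the residual measure and its Kolmogorov norm by
$$
\nu_n(\vartheta,y)=\frac1n\sum_{i=1}^n\{1(Y_i\le y)-u_\vartheta(y,X_i)\}\delta_{X_i},\qquad D_n(\vartheta)=\sup_{y,x}\big|\nu_n(\vartheta,y)(-\infty,x]\big|,
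$$
where $(-\infty,x]$ is an orthant. This is a version of the conditional Kolmogorov statistic of Andrews (1997).

- **The number of components.** Let $\hat m$ be the least $k$ with $\inf_{\mathcal M_k}D_n\le\sqrt{(\log n)/n}$, or $1$ if there is no such $k$.

- **The parameters.** Let $\hat\vartheta$ minimize $D_n$ over $\mathcal M_{\hat m}$ to within $1/n$.

Any increasing re-expression of the responses is absorbed by $H$. The possible values of $(\hat m,\hat\theta)$ therefore depend on the responses only through their ranks. Probabilities below are outer probabilities where necessary.

**Theorem 2** *Under (E), $P(\hat m=m)\to1$. After relabeling, for every compact $C\subset\mathcal Y$,*

$$
|\hat\theta-\theta|+\sup_{y\in C}|\hat H(y)-H(y)|=O_P(n^{-1/2}).
$$

*Moreover, $\sup_t|\hat F(t)-F(t)|\to0$ in probability, and $\int\varphi\,(\hat F-F)\,dt=O_P(n^{-1/2})$ for every $\varphi\in C_c^\infty(\mathbb R)$.*

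The errors need not have a density or any moments, and $H$ need not be differentiable. For $m\ge2$, the rate for $\lambda$ could not be improved even if the class labels were observed.

## 5 An asymptotically normal estimator

A quadratic distance gives a normal limit. Choose a nonzero function $\eta\in C_c^\infty(O)$ and points $y_1<y_2$ in $\mathcal Y$. For a finite signed measure $\nu$, put

$$
|\nu|_\eta^2=\int_{\mathbb R^p}\Big|\int\eta(x)e^{i\xi^\top x}\,\nu(dx)\Big|^2(1+|\xi|)^{-3p-5}\,d\xi .
$$

Let $\check\vartheta$ minimize

$$
\int_{y_1}^{y_2}|\nu_n(\vartheta,y)|_\eta^2\,dy+\sup_y|\nu_n(\vartheta,y)|_\eta^3\tag{5}
$$

over $\mathcal M_{\hat m}$ to within $n^{-2}$. The cubic term ensures consistency and does not affect the limit law.

**Theorem 3** *Assume (E) with (C1), and let $H$ be locally Lipschitz. Suppose that, for some $x_0$ with $\eta(x_0)\ne0$,*

$$
H(y_2)-H(y_1)>\max_{j,k}\big|\alpha_j-\alpha_k+x_0^\top(\beta_j-\beta_k)\big|.\tag{6}
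$$

*Then there is a bounded function $\ell$ with $E\,\ell(X,Y)=0$ such that, after relabeling,*

$$
\sqrt n(\check\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\ell(X_i,Y_i)+o_P(1).
$$

*In particular, $\sqrt n(\check\theta-\theta)$ has a centered normal limit.*

Condition (6) holds whenever $[y_1,y_2]$ is wide enough.

## 6 Examples

### 6.1 Proportional hazards with latent classes

Suppose a duration in class $j$ has cumulative hazard $\Lambda(y)e^{-x^\top\beta_j}V_j$. Here $\Lambda$ is an unknown increasing bijection of $(0,\infty)$, and $V_j$ is a positive frailty that is independent of $X$. Then (2) holds with

$$
H=\log\Lambda,\qquad F_j(t)=1-E\exp(-V_je^t).
$$

These $F_j$ are real-analytic for every frailty law.

Suppose the slopes are distinct and not all zero, and the support of $X$ contains an open set. Theorem 1 then identifies the number of classes, their proportions and the slopes up to a common factor. It identifies $\Lambda$ up to the change $\Lambda\mapsto e^d\Lambda^c$. One duration per subject suffices, and no moment condition on the frailties is needed. The one-class case goes back to Ridder (1990).

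### 6.2 Piecewise constant error densities

On a known scale, identifiability requires nothing of the error density. On an unknown scale with a bounded predictor it can fail, even for a common positive density.

Let $X$ be uniform on $(-1,1)$. For $i\in\mathbb Z$, put $c_i=2^{-|i|}/30$ and $U_i=10\sum_{l<i}c_l$. For $a\in[2,3]$, let $F_a$ be the piecewise linear distribution function with knots $z_i$, where $z_0=0$, that has slope $c_i$ on $[z_i,z_{i+1}]$ and satisfies $F_a(z_i)=U_i-ac_i/2$. The knots depend on $a$, and

$$
z_{i+1}-z_i=10-\tfrac a2(c_{i+1}/c_i-1)\ge8.5 .
$$

Define

$$
u_a(z,x)=\tfrac12F_a(z+a)+\tfrac12F_a(z-x),
$$

and let $H_a:(0,1)\to\mathbb R$ be the inverse of $u_a(\cdot,0)$.

Put $k_i(s)=c_is$ for $s\ge0$ and $k_i(s)=c_{i-1}s$ for $s<0$. For $|t|\le1$ and $|x|<1$,

$$
u_a(z_i+t,x)=U_i+\tfrac12c_it+\tfrac12k_i(t-x),
$$

which does not involve $a$. For $z_i+1\le z\le z_{i+1}-1$, we have $u_a(z,x)=u_a(z,0)-c_ix/2$. Together these formulas show that $u_a(H_a(y),x)$ is the same for all $a\in[2,3]$. The slopes are always $0$ and $1$, yet the difference $a$ between the intercepts is not identifiable. The restriction on the errors in (C1) therefore cannot be deleted.

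## 7 Discussion

Under (C1) or (C2), the classes of a mixture of non-parallel regressions are a property of the ordered responses, and the data determine the scale on which the model is additive. Under (E), learning that scale costs nothing in the rate of convergence for $\theta$.

Several restrictions remain. Condition (C1) is only sufficient, and Laplace errors and errors with bounded support are covered here only under (C2). A class with zero slope is allowed in Theorem 1 but not in Theorems 2 and 3, whose proofs use the smoothing obtained by averaging each component over $x$. The rates hold at each fixed parameter and are not uniform as slopes approach one another.

The estimators are defined by nonconvex minimization, and we make no claim about their computational cost or their efficiency. The Remark in Section 3 also leaves open the case in which every predictor is measured on an unknown scale. There, the differential equations in our proof no longer have constant coefficients.

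## A Identifiability

We replace $Y$ by $H(Y)$, so that the true conditional distribution function is

$$
u(z,x)=\sum_j\lambda_jF_j(z-x^\top\beta_j).
$$

Derivatives are taken in the sense of Schwartz distributions (Hörmander, 1990).

To treat both conditions together, let a *window* mean any nonempty open interval under (C1), and the whole line under (C2). Antiderivatives of exponential polynomials are exponential polynomials. Hence in both cases:

**(W)** Neither $F_j$ nor any of its derivatives is an exponential polynomial on a window.

The first lemma is classical; see Kagan et al. (1973). The second adapts the Vandermonde argument that bounds the rank of a planar web (Blaschke and Bol, 1938).

**Lemma 1** *Let $J$ be an open interval, $O'$ an open box, possibly unbounded, and $\gamma_1,\dots,\gamma_M$ distinct vectors. If $\sum_i\Phi_i(z-x^\top\gamma_i)=0$ on $J\times O'$, then $\Phi_i^{(M-1)}=0$ on $\{z-x^\top\gamma_i:z\in J,\ x\in O'\}$.*

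**Proof:** Choose $e$ so that the $e^\top\gamma_i$ are distinct, and put $V_\gamma=e^\top\nabla_x+(e^\top\gamma)\partial_z$. Then

$$
V_\gamma\,\Phi(z-x^\top\gamma')=e^\top(\gamma-\gamma')\,\Phi'(z-x^\top\gamma').\tag{7}
$$

Apply $\prod_{k\ne i}V_{\gamma_k}$ to the identity. ■

**Lemma 2** *Let $J$ and $I$ be open intervals, let $\tau_i$ and $b_{il}$ be smooth on $J$, and let $\Psi_i$ be distributions on $\mathbb R$ such that*

$$
\sum_{i=1}^M\sum_{l=0}^Nb_{il}(z)\,\Psi_i^{(l)}\big(t+\tau_i(z)\big)=0\quad\text{on }J\times I.
$$

*Suppose that at some $z_0$ all $b_{iN}(z_0)$ are nonzero and the $\tau_i'(z_0)$ are distinct. Then each $\Psi_i$ is an exponential polynomial on $I+\tau_i(z_0)$.*

**Proof:** First let the $\Psi_i$ be smooth. For $0\le k<M$, apply $\partial_z^k\partial_t^{M-k}$ and set $z=z_0$. This expresses

$$
\sum_i\tau_i'(z_0)^k\,b_{iN}(z_0)\,\Psi_i^{(N+M)}\big(t+\tau_i(z_0)\big)
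$$

as a linear combination of the functions $\Psi_i^{(l)}(t+\tau_i(z_0))$ with $l<N+M$. The coefficients do not depend on $t$.

Collect these lower derivatives in a vector $\mathbf w(t)$. Inverting the Vandermonde matrix gives $\mathbf w'=\mathsf C\mathbf w$ on $I$, where the constant matrix $\mathsf C$ does not depend on the $\Psi_i$. If $\pi$ is its characteristic polynomial, then $\pi(d/dt)\Psi_i=0$ on $I+\tau_i(z_0)$.

In general, convolve every $\Psi_i$ with the same mollifier. This preserves the identity on a slightly smaller $I$ and leaves $\pi$ unchanged. Now let the mollifier shrink. ■

The next lemma is the main step. Its generality is needed in Appendix B.

**Lemma 3** *Assume (C1) or (C2), with some $\beta_j\ne0$. Let $\chi$ and $A$ be real nondecreasing functions on an open interval $J$, and let $B$ be a bounded Borel function on $O$. Let $G_1,\dots,G_r$ be real nondecreasing functions on $\mathbb R$, and let $\gamma_1,\dots,\gamma_r$ be nonzero vectors. Suppose that*

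$$
u(z,x)=\sum_{k=1}^rG_k\big(\chi(z)-x^\top\gamma_k\big)+A(z)+B(x)\quad\text{a.e. on }J\times O.\tag{8}
$$

*Then $\chi(z)=cz+d$ on $J$ with $c>0$, and $c\beta_j\in\{\gamma_1,\dots,\gamma_r\}$ whenever $\beta_j\ne0$.*

**Proof:** By merging terms we may take the $\gamma_k$ distinct. Let $S=\{j:\beta_j\ne0\}$. Choose $e$ so that the numbers $s_j=e^\top\beta_j$, $j\in S$, are distinct and nonzero, and likewise the numbers $g_k=e^\top\gamma_k$.

By Fubini's theorem, (8) holds almost everywhere along some line $x=x_0+te$, with $t$ ranging over a window $I$. In Steps 1–3 we work on this line, absorb $x_0$ into the functions, and write $u(z,t)$. Lemma 1 and (W) give

$$
\partial_z\partial_tu\not\equiv0\ \text{ on }J'\times I'\quad\text{for every open interval }J'\subset J\text{ and every window }I'\subset I.\tag{9}
$$

*Step 1: $\chi$ is strictly increasing and continuous.* If $\chi$ were constant on an interval, (8) would contradict (9).

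Suppose next that $\chi(z_0-)<a<b<\chi(z_0+)$. Let $z\uparrow z_0$ and $z'\downarrow z_0$ along sequences for which (8) holds for almost every $t$. By monotonicity and the continuity of $u$, for almost every $t$,

$$
0\le\sum_k\{G_k(b-g_kt)-G_k(a-g_kt)\}\le u(z',t)-u(z,t)\to0.
$$

So each $G_k$ is constant on the open interval $(\chi(z_0-),\chi(z_0+))-g_kI$, which contains $\chi(z_0-)-g_kI$. All the $G_k$ terms in (8) are then constant for $z$ slightly below $z_0$ and $t$ in a window. This contradicts (9).

Hence $\chi$ has a continuous inverse $\omega$.

*Step 2: $\chi$ is locally affine on a dense open set.* For $\psi\in C_c^\infty(I)$ with $\int\psi=0$, put

$$
a_\psi(z)=\int\psi(t)u(z,t)\,dt,\qquad b_\psi(w)=\int\psi(t)\Big\{\sum_kG_k(w-g_kt)+B(t)\Big\}dt.
$$

Both functions are smooth, because the terms that are free of $t$ drop out and the other nonconstant terms are convolutions. By (8) and continuity, $a_\psi=b_\psi\circ\chi$ on $J$.

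Let $J_0$ be the set of $z$ at which $a_\psi'(z)\ne0$ for some such $\psi$. It is open, and it is dense by (9). Locally on $\chi(J_0)$ we have $\omega=a_\psi^{-1}\circ b_\psi$, so $\omega$ is smooth there. The identities $a_\psi\circ\omega=b_\psi$ say that

$$
\partial_t\Big\{\sum_{j\in S}\lambda_jF_j\big(\omega(w)-s_jt\big)-\sum_kG_k(w-g_kt)-B(t)\Big\}=0.
$$

Extend $B$ by zero outside $I$. The last equation then has the form in Lemma 2, with $N=1$ and shifts $-\omega(w)/s_j$, $-w/g_k$ and $0$. The derivatives of these shifts are distinct unless

$$
\omega'(w)\in\{0\}\cup\{s_j/g_k:j\in S,\ k\le r\}.
$$

By Lemma 2 and (W), $\omega'$ takes values only in this finite set. It is therefore locally constant, and it is positive because $\omega$ is strictly increasing. Thus $\chi(z)=c(z)z+d(z)$ on $J_0$, with $c>0$ and $d$ locally constant.

*Step 3: the affine pieces fit together.* Let $J'$ be a connected component of $J_0$, and put $N=m+r+1$. Apply $\partial_z\partial_t$ to (8) on $J'\times I$, group the terms with equal slopes, and use Lemma 1. By (W), each $j\in S$ must be matched by a $k$ with $g_k=cs_j$. For this $k$,

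$$
G_k^{(N)}(w)=\lambda_jc^{-N}F_j^{(N)}\big((w-d)/c\big)\quad\text{on }\chi(J')-g_kI.\tag{10}
$$

For each unmatched $k$, we have $G_k^{(N)}=0$ on $\chi(J')-g_kI$.

Fix any $z_0\in J$. Since $\chi$ is continuous, there are an open interval $U\ni z_0$ and windows $I_k$ such that $I_k\subset\chi(z)-g_kI$ for all $z\in U$. For $z\in U\cap J_0$, the preceding paragraph and (W) give

$$
\{c(z)s_j:j\in S\}=\{g_k:G_k^{(N)}\not\equiv0\text{ on }I_k\}.
$$

The right side does not depend on $z$. Comparing largest absolute values shows that $c(z)$ equals a constant $c$ on $U\cap J_0$.

Fix a matched pair $(j,k)$. The function $d(z)=\chi(z)-cz$ is continuous on $U$. Equation (10) holds on $I_k$ with $d=d(z)$ for a dense set of $z\in U$, and hence for all $z\in U$. If $d(z)$ were not constant, (10) would hold for an interval of values of $d$. Differentiating in $d$ would then make $F_j^{(N+1)}$ vanish on a window, contrary to (W). So $\chi$ is affine near every point, and therefore on $J$.

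*Step 4: the slopes.* Return to $J\times O$ and apply $\partial_z(e^\top\nabla_x)$ to (8), which removes $A$ and $B$. If some $\beta_j$ with $j\in S$ differed from every $\gamma_k/c$, Lemma 1 would contradict (W). ■

**Proof of Theorem 1:** Both conditional distribution functions are continuous in $x$, so they agree on the support of $X$. Thus (8) holds with $J=\mathbb R$, $\chi=\tilde H\circ H^{-1}$ and $B=0$, where $A$ is the rival component with zero slope, if there is one. Lemma 3 gives $\chi(z)=cz+d$.

By Lemma 1, for every vector $b$ the function

$$
\sum_{j:\beta_j=b}\lambda_jF_j(t)-\sum_{k:\tilde\beta_k=cb}\tilde\lambda_k\tilde F_k(ct+d)
$$

is a polynomial on $\mathbb R$. It tends to zero at $-\infty$, so it vanishes identically. Each sum has at most one term, and all the assertions follow. ■

## B Estimation

Assume (E). We continue to work on the true scale, so the true parameter is $\vartheta_0=(\theta,F,\mathrm{id})$. Candidates are written $\vartheta_n=(\theta_n,\tilde F_n,\chi_n)$, with $\chi_n(0)=0$, and we put $u_n=u_{\vartheta_n}$. For a test function $\psi$, write

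$$
\langle\psi,g\rangle(z)=\int\psi(x)g(z,x)\,dx.
$$

Convergence $\vartheta_n\to\vartheta_0$ means that $\theta_n\to\theta$, that $\tilde F_n\to F$ uniformly, and that $\chi_n\to\mathrm{id}$ locally uniformly.

### B.1 Consistency

**Lemma 4** *Let $r\le m$ and $\vartheta_n\in\mathcal M_r$. Suppose that $\langle\psi,u_n-u\rangle(z)\to0$ for every $z$ and every $\psi\in C_c^\infty(O)$. Then $r=m$ and, after relabeling, $\vartheta_n\to\vartheta_0$.*

**Proof:** It suffices to obtain the conclusion along a subsequence of any given subsequence, so we extract subsequences freely. Put $G_{nk}=\lambda_{nk}\tilde F_n(\cdot-\alpha_{nk})$. The $k$th term of $u_n$ is $G_{nk}(\chi_n(z)-x^\top\beta_{nk})$.

*Step 1: the slopes converge.* We may assume that

$$
\rho_k(a,b)=\lim_n\frac{\chi_n(b)-\chi_n(a)}{|\beta_{nk}|}\in[0,\infty]
$$

exists for all $k$ and all rational $a<b$.

Start with a rational interval and shrink it successively for $k=1,\dots,r$. At stage $k$, pass to a rational subinterval with $\rho_k=0$ if there is one. If there is none, pass to one with $\rho_k<\infty$ if possible. We obtain an interval $J=(a,b)$ such that each $\rho_k$ is always zero, always infinite, or always finite and positive on its rational subintervals.

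Suppose $\rho_k$ is infinite. For $z\in J$, fixed $x$ and small $\varepsilon>0$, the $k$th term eventually lies between $G_{nk}(\chi_n(z-\varepsilon))$ and $G_{nk}(\chi_n(z+\varepsilon))$. By Helly's theorem it converges almost everywhere to a nondecreasing function of $z$ alone.

Otherwise, apply Helly's theorem to the monotone functions

$$
\{\chi_n-\chi_n(a)\}/|\beta_{nk}|\quad\text{on }J,\qquad G_{nk}\big(\chi_n(a)+|\beta_{nk}|\,\cdot\big)\quad\text{on }\mathbb R,
$$

and let $\beta_{nk}/|\beta_{nk}|$ converge. A monotone limit has only countably many discontinuities, so the $k$th term converges almost everywhere. If $\rho_k=0$, its limit depends on $x$ alone. If $\rho_k$ is finite and positive, its limit has the form $G_k(\chi(z)-x^\top\gamma_k)$, where

$$
\chi=\lim\frac{\chi_n-\chi_n(a)}{\chi_n(b)-\chi_n(a)},\qquad\gamma_k=\lim\frac{\beta_{nk}}{\chi_n(b)-\chi_n(a)}\ne0.
$$

By bounded convergence, the limits sum to $u$, which is an identity of the form (8). All $m$ true slopes are nonzero, so Lemma 3 requires at least $m$ terms of the last kind. Hence $r=m$ and, after relabeling, $\gamma_k=c\beta_k$. Normalization (4) now gives $\beta_{nk}\to\beta_k$ and shows that $\chi_n(b)-\chi_n(a)$ is bounded.

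*Step 2: the transformation does not escape to infinity.* Take new pointwise limits

$$
\chi_n-\chi_n(a)\to\chi:\mathbb R\to[-\infty,\infty],\qquad G_{nk}(\chi_n(a)+\cdot)\to G_k.
$$

Let $J^*\supset J$ be the interior of the set where $\chi$ is finite. Then $u=\sum_kG_k(\chi(z)-x^\top\beta_k)$ almost everywhere on $J^*\times O$. Lemma 3 shows that $\chi(z)=z+d$ on $J^*$. Lemma 1 then shows that

$$
G_k(\cdot+d)-\lambda_kF_k\ \text{ is a.e. a polynomial on }\{z-x^\top\beta_k:z\in J^*,\ x\in O\}.\tag{11}
$$

Suppose $z^*=\sup J^*$ is finite. For $z>z^*$ we have $\chi(z)=\infty$, and Fatou's lemma gives $u(z,x)\ge\sum_kG_k(\infty)$ on $O$. By continuity the same inequality holds at $z^*$. Letting $z\uparrow z^*$ in the representation of $u$, we find that $G_k(\cdot+d)$ equals $G_k(\infty)$ on the window $\{z^*-x^\top\beta_k:x\in O\}$.

This window lies in the interval in (11), because $O$ is open and $\beta_k\ne0$. Thus $F_k$ is a polynomial on a window, contrary to (W). The left endpoint is treated in the same way, so $J^*=\mathbb R$. Since $\chi_n(0)=0$, it follows that $\chi_n\to\mathrm{id}$ pointwise, and hence locally uniformly.

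*Step 3: the remaining parameters.* The polynomial in (11) is now bounded on $\mathbb R$, so it is constant. We may assume that $\lambda_{nk}$ converges. From $0\le G_k\le\lim\lambda_{nk}$ we get $\lim\lambda_{nk}\ge\lambda_k$. Both sets of weights sum to one, so equality holds and the constant is zero.

Therefore $\tilde F_n(\cdot-\alpha_{nk})\to F(\cdot-\alpha_k)$ for each $k$, uniformly because $F$ is continuous. This forces $\alpha_{nk}-\alpha_{n1}\to\alpha_k-\alpha_1$. By (4), $\alpha_{nk}\to\alpha_k$, and then $\tilde F_n\to F$ uniformly. ■

### B.2 Stability

Write $z_j=z-\alpha_j-x^\top\beta_j$. For a perturbation $\delta=(\dot\theta,\phi,v)$ of $(\theta,F,\mathrm{id})$, define

$$
L\delta(z,x)=\sum_j\Big[\lambda_j\phi(z_j)+\dot\lambda_jF(z_j)+\lambda_j\{v(z)-\dot\alpha_j-x^\top\dot\beta_j\}F'(z_j)\Big].
$$

We first show that $L$ is a valid linearization after averaging over $x$. Let $\psi$ be supported in a fixed compact set, let $G$ be bounded and continuous, and put $T(c,b)=\int\psi(x)G(c-x^\top b)\,dx$. If $e^\top b\ne0$, integration by parts gives

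$$
\partial_cT=\frac1{e^\top b}\int(\partial_e\psi)\,G(c-x^\top b)\,dx,\qquad\nabla_bT=-\frac1{e^\top b}\int\partial_e(x\psi)\,G(c-x^\top b)\,dx,
$$

where $\partial_e=e^\top\nabla_x$. These formulas hold first for smooth $G$ and then in general by approximation. Iterating them shows that, for $b$ near $\beta_j$ and all $c$,

$$
\text{the derivatives of }T\text{ of order at most two are bounded by }C\|\psi\|_{C^2}\|G\|_\infty.\tag{12}
$$

Let $\vartheta_n\to\vartheta_0$, and put $\delta_n=(\theta_n-\theta,\tilde F_n-F,\chi_n-\mathrm{id})$. To pass from $u$ to $u_n$, first replace $F$ by $\tilde F_n$, a change that is exactly linear. Then expand in the other parameters, and replace $\tilde F_n$ by $F$ in the first derivatives. By (12), for $z$ in any fixed compact set,

$$
|\langle\psi,u_n-u-L\delta_n\rangle(z)|\le\varepsilon_n\|\psi\|_{C^2}\{|\theta_n-\theta|+|\chi_n(z)-z|\},\qquad\varepsilon_n\to0.\tag{13}
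$$

Now let $K$ be a compact interval with nonempty interior $K^\circ$, long enough that the open intervals

$$
W_j=\{z_j:z\in K,\ x\in O\}=\{z_j:z\in K^\circ,\ x\in O\}
$$

have a common point. Their intersection is then a window, and their union $W$ is an interval. Let $\mu$ be a probability measure on $K$ that is bounded below by a positive multiple of Lebesgue measure. Let $\|\cdot\|$ denote either the supremum norm on $K$ or the norm of $L^2(\mu)$.

Subtracting a constant from $\chi_n$ and translating $\tilde F_n$ accordingly changes neither $u_n$ nor $\theta_n$. We may therefore *center* $\vartheta_n$, replacing the condition $\chi_n(0)=0$ by $\int(\chi_n-\mathrm{id})\,d\mu=0$. Centering preserves convergence to $\vartheta_0$.

**Lemma 5** *Let $\vartheta_n\to\vartheta_0$ be centered. Suppose that $\Delta_n>0$ and that $\|\langle\psi,u_n-u\rangle\|=O(\Delta_n)$ for every $\psi\in C_c^\infty(O)$. Then*

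$$
r_n:=|\theta_n-\theta|+\|\chi_n-\mathrm{id}\|=O(\Delta_n),
$$

*and $\int\varphi\,(\tilde F_n-F)\,dt=O(\Delta_n)$ for every $\varphi\in C_c^\infty(W)$.*

**Proof:** Put $\sigma_n=\max(r_n,\Delta_n)$ and $(\dot\theta_n,\phi_n,v_n)=\delta_n/\sigma_n$. By (13),

$$
\|\langle\psi,L(\dot\theta_n,\phi_n,v_n)\rangle\|=O(\Delta_n/\sigma_n)+o(1).\tag{14}
$$

*Step 1: $\phi_n$ is bounded in the space $\mathcal D'(W)$ of distributions.* Let $R_n=\sum_j\lambda_j\phi_n(z_j)$. Since $|\dot\theta_n|+\|v_n\|\le1$, (14) shows that $\|\langle\psi,R_n\rangle\|$ is bounded for every $\psi$. So $R_n$ is bounded against every product test function on $K^\circ\times O$. By the uniform boundedness principle and a Fourier series expansion of general test functions, $R_n$ is bounded in $\mathcal D'(K^\circ\times O)$.

Applying $\prod_{k\ne j}V_{\beta_k}$ and using (7), we see that $\phi_n^{(m-1)}(z_j)$ is bounded in the same space. Test it against $\varphi(z_j)\psi(x)$, with both factors of small support, and use a partition of unity. This shows that $\phi_n^{(m-1)}$ is bounded in each $\mathcal D'(W_j)$, and hence in $\mathcal D'(W)$.

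Since $W$ is an interval, there are polynomials $\pi_n$ of degree less than $m-1$ such that $\phi_n-\pi_n$ is bounded in $\mathcal D'(W)$. (For $m=1$, take $\pi_n=0$.) Then $\sum_j\lambda_j\pi_n(z_j)$ is bounded too. The map $\pi\mapsto\sum_j\lambda_j\pi(z_j)$ preserves the leading coefficient in $z$, so it is injective on this finite-dimensional space. Thus $\pi_n$ is bounded, and so is $\phi_n$.

The second assertion of the lemma therefore follows from the first.

*Step 2: failure of the first assertion gives a nonzero solution of $L\delta=0$.* Suppose that $\Delta_n/r_n\to0$ along a subsequence, so that eventually $\sigma_n=r_n$. Bounded sequences of distributions have convergent subsequences. We may thus assume that $\dot\theta_n\to\dot\theta$ and that $\phi_n\to\phi$, uniformly on compact sets of test functions.

Because $\beta_j\ne0$, the number $\int\psi(x)\phi_n(z_j)\,dx$ is the value of $\phi_n$ on a translate of a fixed test function. As $z$ ranges over $K$, these translates form a compact subset of $C_c^\infty(W)$. So $\langle\psi,R_n\rangle$ converges uniformly on $K$ to a smooth function.

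Choose $\psi\ge0$ such that the smooth function $\langle\psi,\partial_zu\rangle$ is positive on $K$. Under (C1), any nonzero $\psi\ge0$ will do, since $F$ is strictly increasing. Under (C2), take $\psi$ positive on a large ball. The function $\langle\psi,\partial_zu\rangle$ is the coefficient of $v_n$ in (14). Solving for $v_n$ shows that it converges in $\|\cdot\|$ to a smooth function $v$.

In the limit, $L(\dot\theta,\phi,v)=0$ on $K^\circ\times O$ and $|\dot\theta|+\|v\|=1$. The constraints on the parameters give

$$
\sum_j\dot\lambda_j=\sum_j\dot\alpha_j=\sum_j\beta_j^\top\dot\beta_j=0,\tag{15}
$$

and centering gives $\int v\,d\mu=0$.

*Step 3: there is no such solution.* Choose $e$ so that the $s_j=e^\top\beta_j$ are distinct and nonzero. The operator $V_{\beta_j}$ sends the $j$th summand of $L\delta$ to $\lambda_j\{s_jv'(z)-e^\top\dot\beta_j\}F'(z_j)$. Applying $V_{\beta_1}\cdots V_{\beta_m}$ to $L\delta=0$ therefore gives

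$$
\sum_j\Big[\kappa_j\{s_jv'(z)-e^\top\dot\beta_j\}F^{(m)}(z_j)+\sum_{l=1}^{m-1}b_{jl}(z)F^{(l)}(z_j)\Big]=0.\tag{16}
$$

Here $\kappa_j=\lambda_j\prod_{k\ne j}(s_k-s_j)\ne0$, and each $b_{jl}$ is a constant multiple of a derivative of $v$ of order at least two.

Equation (16) holds along each line $x=x_0+te$ in $O$, because its left side depends continuously on $x_0$ as a distribution in $(z,t)$. Apply Lemma 2 with $\tau_j(z)=-z/s_j$. By (W), at every $z$ at least one of the numbers $s_jv'(z)-e^\top\dot\beta_j$ vanishes. So the continuous function $v'$ takes finitely many values, and it equals a constant $a$.

All the $b_{jl}$ now vanish. Lemma 1 and (W), applied to (16), give $e^\top\dot\beta_j=a\,e^\top\beta_j$ for every $j$. This holds for a dense set of $e$, so $\dot\beta_j=a\beta_j$. By (15), $a=0$, and centering then gives $v=0$.

Apply Lemma 1 to what remains of $L\delta=0$. It shows that $\phi+(\dot\lambda_j/\lambda_j)F-\dot\alpha_jF'$ is a polynomial on $W_j$. Subtracting two of these expressions, we find that

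$$
(\dot\lambda_j/\lambda_j-\dot\lambda_k/\lambda_k)F-(\dot\alpha_j-\dot\alpha_k)F'
$$

is a polynomial on the window $\bigcap_lW_l$. By (W), both coefficients vanish. Equation (15) now gives $\dot\lambda=\dot\alpha=0$, which contradicts $|\dot\theta|+\|v\|=1$. ■

### B.3 The limit theorems

**Proof of Theorem 2:** Each function $1(\cdot\le x)\,u_\vartheta(y,\cdot)$ is an average of indicators of intersections of an orthant with a half-space. These sets form a Vapnik–Chervonenkis class, as do the orthants in $\mathbb R^{p+1}$. Hence

$$
\sup_k\sup_{\vartheta\in\mathcal M_k}\sup_{y,x}\Big|\nu_n(\vartheta,y)(-\infty,x]+\int_{(-\infty,x]}(u_\vartheta-u)(y,\cdot)\,dP_X\Big|=O_P(n^{-1/2}).\tag{17}
$$

Let $\Delta(\vartheta)$ be the supremum over $y$ and $x$ of the absolute value of the integral in (17). Then $D_n-\Delta=O_P(n^{-1/2})$ uniformly.

For a test function $\varphi$ and a finite signed measure $\nu$,

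$$
\int\varphi\,d\nu=(-1)^p\int\partial_1\cdots\partial_p\varphi(x)\;\nu(-\infty,x]\,dx.\tag{18}
$$

Taking $\varphi=\psi/q$ gives $\sup_z|\langle\psi,u_\vartheta-u\rangle(z)|\le C_\psi\Delta(\vartheta)$.

By Lemma 4, $\inf_{\mathcal M_k}\Delta>0$ for every $k<m$. Also $D_n(\vartheta_0)=O_P(n^{-1/2})$. Therefore $P(\hat m=m)\to1$ and $\Delta(\hat\vartheta)=O_P(n^{-1/2})$. Lemma 4 then shows that $\hat\vartheta$ is consistent.

Take any deterministic sequence in $\mathcal M_m$ with $\Delta(\vartheta_n)\le\Delta_n$, where $0<\Delta_n\to0$. Apply Lemmas 4 and 5 with the supremum norm on an arbitrarily long interval $K\ni0$. Since $\chi_n(0)=0$ before centering, the centering constant is itself $O(\Delta_n)$. The bounds of Lemma 5 thus hold without centering.

This is true for every such sequence. Consequently, each error for which the theorem asserts a rate is at most a constant times $\Delta(\vartheta)$ once $\Delta(\vartheta)$ is small enough. Evaluating at $\hat\vartheta$ completes the proof. ■

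**Proof of Theorem 3:** We combine Lemma 5 with the standard projection argument for minimum distance estimators (Millar, 1984).

Work on the event $\hat m=m$, and shrink $O$ to a box around $x_0$ on which $\eta\ne0$. Let $K$ be the image of $[y_1,y_2]$ under the true transformation, and let $\mu$ be the image of the uniform law. By (6), the $W_j$ have a common point. By the Lipschitz assumption, $\mu$ is bounded below by a positive multiple of Lebesgue measure.

The first term of (5) is the squared norm of $\nu_n(\vartheta,\cdot)$ in a separable real Hilbert space $\mathbb H$. Define elements of $\mathbb H$ by

$$
M(\vartheta)=(u_\vartheta-u)P_X,\qquad Z_n=\sqrt n\,\nu_n(\vartheta_0,\cdot).
$$

Then $Z_n$ is a normalized sum of independent, identically distributed, bounded and centered elements of $\mathbb H$. In particular, it is tight.

*Step 1: the stochastic expansion.* By (18), $|\nu|_\eta\le C\sup_x|\nu(-\infty,x]|$. Comparison with $\vartheta_0$ shows that (5) is $O_P(n^{-1})$ at $\check\vartheta$. Fourier inversion of $\psi/(\eta q)$ and the Cauchy–Schwarz inequality give

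$$
|\langle\psi,u_\vartheta-u\rangle(z)|\le C_\psi\,|(u_\vartheta-u)(z,\cdot)P_X|_\eta.\tag{19}
$$

The cubic term in (5), together with (17), (19) and Lemma 4, now shows that $\check\vartheta$ is consistent.

The functions $1(\cdot\le x)u_\vartheta(y,\cdot)$ lie in the sequentially closed convex hull of a Vapnik–Chervonenkis class of indicators, which is a Donsker class (van der Vaart and Wellner, 1996, Section 2.10). Asymptotic equicontinuity gives, along every consistent sequence,

$$
\sqrt n\,\nu_n(\vartheta_n,\cdot)=Z_n-\sqrt n\,M(\vartheta_n)+o_P(1)\quad\text{in }\mathbb H.\tag{20}
$$

Hence $\|M(\check\vartheta)\|_{\mathbb H}=O_P(n^{-1/2})$.

By (19), Lemma 5 applies with the norm of $L^2(\mu)$. Since it applies to every sequence, there is a constant $C$ such that all centered $\vartheta'=(\theta',\tilde F,\chi)$ near $\vartheta_0$ satisfy

$$
|\theta'-\theta|+\|\chi-\mathrm{id}\|_{L^2(\mu)}\le C\|M(\vartheta')\|_{\mathbb H}.\tag{21}
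$$

*Step 2: the tangent space.* Let $\mathcal E$ consist of all $\delta=(\dot\theta,\phi,v)$ such that $\dot\theta$ satisfies (15), $\phi$ is continuous and vanishes at $\pm\infty$, and $v$ is continuous on $K$. Put $\mathcal L\delta=(L\delta)q\in\mathbb H$. By (12), $\mathcal L$ is continuous for the supremum norms. Let $\mathbb T$ be the closure of $\mathcal L\mathcal E$, and let $\Pi$ be the orthogonal projection onto $\mathbb T$.

Let $\mathcal E_0\subset\mathcal E$ consist of those $\delta$ for which $v$ extends to an element of $C_c^\infty(\mathbb R)$ and $\phi=b\circ F$, with $b\in C^1[0,1]$ and $b(0)=b(1)=0$. Under (C1), $F$ is a homeomorphism onto $(0,1)$, so $\mathcal E_0$ is dense in $\mathcal E$.

For $\delta\in\mathcal E_0$ and small $t$, there is a path

$$
\vartheta_t=\big(\theta+t\dot\theta+O(t^2),\ F+t\phi,\ \mathrm{id}+tv\big)
$$

that lies in $\mathcal M_m$ after a change of origin. Apply (12) and (13) with $\psi=\eta q\,e^{i\xi^\top x}$, whose $C^2$ norm is $O(1+|\xi|^2)$. This gives

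$$
M(\vartheta_t)=t\mathcal L\delta+o(t),\qquad\sup_z|(u_{\vartheta_t}-u)(z,\cdot)P_X|_\eta=O(t).\tag{22}
$$

By (21) and (22), $|\dot\theta|\le C\|\mathcal L\delta\|_{\mathbb H}$ on $\mathcal E_0$, and hence on $\mathcal E$. So there is a bounded linear map $\Gamma$ on $\mathbb T$ with $\Gamma\mathcal L\delta=\dot\theta$.

*Step 3: projection.* By (13) and (21), there are random elements $g_n\in\mathbb T$ such that

$$
\sqrt n\,M(\check\vartheta)=g_n+o_P(1),\qquad\sqrt n(\check\theta-\theta)=\Gamma g_n+o_P(1).
$$

Here we have used that $\check\theta-\theta$ satisfies (15) up to an error $O_P(n^{-1})$.

Fix $\delta\in\mathcal E_0$, and compare (5) at $\check\vartheta$ and at $\vartheta_t$ with $t=n^{-1/2}$. By (17) and (22), the cubic term at $\vartheta_t$ is $O_P(n^{-3/2})$. Equation (20) therefore gives

$$
\|Z_n-g_n\|_{\mathbb H}\le\|Z_n-\mathcal L\delta\|_{\mathbb H}+o_P(1).
$$

By tightness, for any $\varepsilon>0$ there is a finite subset of $\mathcal L\mathcal E_0$ that comes within $\varepsilon$ of $\Pi Z_n$ with probability at least $1-\varepsilon$. It follows that

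$$
\|Z_n-g_n\|_{\mathbb H}\le\|Z_n-\Pi Z_n\|_{\mathbb H}+o_P(1).
$$

Pythagoras' theorem now gives $g_n=\Pi Z_n+o_P(1)$. Hence

$$
\sqrt n(\check\theta-\theta)=\Gamma\Pi Z_n+o_P(1).
$$

The summands of $Z_n$ are bounded and centered, so this is the asserted expansion. ■
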